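# ON POINTWISE AND UNIFORM CONVERGENCE OF RANDOM CONVEX FUNCTIONS IN BANACH SPACES

Claude

*Autonomous unpublished manuscript*

In finite dimensions, pointwise convergence of finite random convex functions implies uniform convergence on compact sets, both in probability and almost surely. We ask on which compact subsets $K$ of a separable Banach space this remains true for all continuous random convex functions that converge pointwise on an open convex neighborhood of $K$. It is sufficient that $K$ has positive halfspace depth with respect to some probability measure. For convergence in probability this condition is also necessary if the space is a dual space or has the bounded approximation property. In a dual space it is necessary for almost sure convergence as well. In a Hilbert space it means that $K$ lies in a Hilbert–Schmidt ellipsoid. For sample averages of continuous convex integrands with finite expectations, the exact condition in a separable dual space is 1-compactness. The two conditions agree in Hilbert spaces and differ in $\ell^1$.

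*Keywords:* convexity lemma, continuous convergence, epi-convergence, stochastic programming, halfspace depth, summing operators

*AMS Subject Classification:* 90C15, 90C31, 60B12, 47B10

## 1. INTRODUCTION

When the objective function of a program is replaced by an estimate, it is usually easy to show that the estimate is consistent at each fixed decision. Convergence of optimal values and solutions requires more, since the decision that is finally chosen depends on the data. One would like to know when the pointwise information is enough.

Vogel and Lachout [20] studied one-sided approximations of random functions at a prescribed convergence region, almost surely and in probability. Their sufficient "pointwise" conditions, taken from [19], still involve an infimum over a neighborhood. Their Example 5.1 shows that, in general, this infimum cannot be replaced by values along deterministic sequences.

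Convex functions on $\mathbb R^d$ are the well-known exception. Their pointwise convergence on an open convex set is uniform on compact subsets [14, Theorem 10.8], and a passage to subsequences carries this over to convergence in probability [1]. This *convexity lemma* is a basic tool of M-estimation and stochastic programming (cf. [4, 5, 13]). It needs no envelope, no Lipschitz bound and no information on the dependence of the data.

In a Banach space the deterministic statement for continuous convex functions survives, by Baire's theorem. For random functions, however, the exceptional event depends on the point, and countably many points no longer control a neighborhood. Consistency theorems for infinite-dimensional programs therefore use additional hypotheses, typically integrable bounds that are uniform in the decision (cf. [2, 6, 10]).

The present paper determines the convergence regions on which no such hypothesis is needed. We always require pointwise convergence on an open convex set containing the region, and not only on the region itself.

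Section 4 proves the convexity lemma in probability, almost surely and in distribution on every compact set of positive halfspace depth in a separable Banach space. It also gives a one-sided version which admits random convex constraints under a Slater-type condition. Section 5 proves the converse in probability for dual spaces and spaces with the bounded approximation property, and the almost sure converse for dual spaces. On any other compact set in these spaces, even linear objectives can pass the test along all convergent deterministic sequences while their optimal values stay away from the true one. Section 6 treats sample averages, and Section 7 makes the conditions explicit. For example, a ball of the Sobolev space $H^s$ in $L^2$ of the $d$-dimensional torus is admissible exactly if $s>d/2$.

For *linear* random functions these questions belong to the theory of radonifying and summing operators, developed by Sazonov [15], Schwartz [16], Kwapień [7] and Maurey [9]. From that theory we borrow Pietsch's domination argument [12] and the use of stable variables to pass between sums and probabilities. The series condition (2.1) is the quasi-nuclearity condition of [11], here with exponent at most one, and the notion of depth is Tukey's [18]. What is new, to our knowledge, is that the condition which governs linear functionals governs all convex functions, together with the consequences for stochastic programs.

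## 2. SETTING OF THE PROBLEM

Throughout, $E$ is a real separable Banach space with closed unit ball $B$ and dual $E^*$, and $D\subset E$ is open and convex. Probability spaces are complete. For a nonempty compact set $K\subset D$, not necessarily convex, we compare the problems

$$(\mathbb P_0)\quad \min_{x\in K}f_0(x)\qquad\text{and}\qquad(\mathbb P_n)\quad\min_{x\in K}f_n(x,\omega).$$

**Definition 2.1.** A *random convex function* on $D$ is a jointly measurable map $f:D\times\Omega\to(-\infty,+\infty]$ whose realizations are convex and lower semicontinuous (l.s.c.) on $D$. It is *finite* if it is real-valued. A *random linear functional* is a finite random convex function on $E$ with linear realizations.

A real-valued l.s.c. convex function on $D$ is continuous, by Baire's theorem. Infima and suprema of a random convex function over Borel sets are measurable, by the projection theorem. We usually omit $\omega$.

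**Definition 2.2.** Let $f_0$ be deterministic and l.s.c. Consider the events $\{\inf_F f_n\le c\}$, where $F\subset K$ is closed and $c<\min_F f_0$. The sequence $(f_n)$ is a *lower semicontinuous approximation to $f_0$ on $K$*

i) *in probability*, if the probabilities of these events tend to zero for all such $F$ and $c$;

ii) *almost surely*, if for all such $F$ and $c$ only finitely many of these events occur, almost surely.

These are the notions of [20] with $K$ as the whole decision space. Since $K$ has a countable base, ii) says that, outside a single null set, $\liminf_n f_n(x_n)\ge f_0(x)$ for all sequences $x_n\to x$ in $K$.

**Definition 2.3.** A set $K\subset E$ has *depth at least* $\delta>0$ with respect to a Borel probability measure $\mu$ on $E$ if
$$\mu\{y: z(y)\ge z(x)\}\ge\delta\qquad\text{for all }x\in K,\ z\in E^*.$$
It has *positive depth* if this holds for some $\mu$ and some $\delta>0$.

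Write $\|z\|_K:=\sup_{x\in K}|z(x)|$.

**Definition 2.4.** Let $0<p\le1$. A set $K\subset E$ is *$p$-small* if there are $x_1,x_2,\ldots\in E$ with
$$\sum_j\|x_j\|^p<\infty\qquad\text{and}\qquad \|z\|_K^p\le\sum_j|z(x_j)|^p\quad\text{for all }z\in E^*.\tag{2.1}$$
It is *small* if it is $p$-small for some $p<1$.

For $p=1$, the separation theorem shows that (2.1) places $K$ in the compact set $\{\sum_jt_jx_j:|t_j|\le1\}$. Thus the 1-small sets are the relatively 1-compact sets of [17].

We use two classical facts (see [8, Chapters 2 and 5]). First, let $0<p<1$, and let $\theta,\theta_1,\theta_2,\ldots$ be independent with characteristic function $\exp(-|t|^p)$. Then $\sum_j a_j\theta_j$ has the law of $(\sum_j|a_j|^p)^{1/p}\theta$, and there are constants $c_p,C_p>0$ with
$$c_p\min(1,t^{-p})\le P\{|\theta|>t\}\le C_pt^{-p},\qquad t>0.\tag{2.2}$$
Second, for independent symmetric random vectors $W_1,\ldots,W_m$ in a separable seminormed space, Lévy's inequality states that
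$$P\{\max_i\|W_i\|>t\}\le2P\Big\{\Big\|\sum_iW_i\Big\|>t\Big\}.\tag{2.3}$$

## 3. PROPERTIES OF SMALL SETS

We first show that smallness and positive depth are the same property.

**Lemma 3.1.** Let $0<p\le 1$, and let $\mu$ be a finite Borel measure on $E$ with bounded support. If $\|z\|_K^p\le\int|z(y)|^p\,\mu(dy)$ for all $z\in E^*$, then $K$ is $p$-small.

*Proof.* Put $Y_0=0$ and choose finitely valued Borel maps $Y_k:E\to E$ with $\int\|Y_k(y)-y\|^p\mu(dy)\le2^{-k}$ for $k\ge1$. Then $Y_k(y)\to y$ almost everywhere. Since $t\mapsto t^p$ is subadditive,
$$\|z\|_K^p\le\sum_{k\ge1}\int|z(Y_k-Y_{k-1})|^p\,d\mu .$$
For each $k$ and each value $v$ that $Y_k-Y_{k-1}$ takes on a set of measure $m$, form the vector $m^{1/p}v$. These vectors satisfy (2.1), because $\sum_k\int\|Y_k-Y_{k-1}\|^pd\mu<\infty$. □

**Proposition 3.1.** For $K\subset E$ the following statements are equivalent:

i) $K$ is small;

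ii) $K$ has positive depth;

iii) $K$ has positive depth with respect to a measure with bounded support;

iv) $K$ is $p$-small for every $p\in(0,1]$.

*Proof.* Let (2.1) hold with $p<1$. By (2.2),
$$\mathbb E\min(1,a|\theta|)=\int_0^1P\{|\theta|>t/a\}\,dt\le \frac{C_p}{1-p}\,a^p,\qquad a>0.$$
Hence $Y=\sum_j\theta_jx_j$ converges absolutely almost surely. The variable $z(Y)$ has the law of $\sigma\theta$ with $\sigma\ge\|z\|_K$. So $K$ has depth at least $P\{\theta\ge1\}$ with respect to the law of $Y$, which is ii).

If $K$ has depth at least $\delta$, condition $\mu$ on a ball of measure greater than $1-\delta/2$. The depth remains at least $\delta/2$, which is iii).

Under iii), the definition of depth, applied to $z$ or $-z$, gives $\int|z|^pd\mu\ge\delta|z(x)|^p$ for $x\in K$. Lemma 3.1 yields iv), and iv) implies i). □

Depth is useful because of the following maximal inequality.

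**Lemma 3.2.** Let $L$ have depth at least $\delta$ with respect to a measure $\mu$ concentrated on $RB$. Then $L\subset RB$. If $s>0$ and $u+sRB\subset D$, then every random convex function $f$ on $D$ satisfies
$$P\Big\{\sup_{u+sL}f>t\Big\}\le\frac1\delta\int P\{f(u+sy)>t\}\,\mu(dy),\qquad t\in\mathbb R.\tag{3.1}$$

*Proof.* A closed convex set $C$ with $\mu(C)>1-\delta$ contains $L$. Indeed, if $x\in L\setminus C$, there is $z$ with $z(x)>\sup_Cz$, and the halfspace $\{z\ge z(x)\}$ has measure at least $\delta$ and misses $C$. In particular $L\subset RB$.

Apply this to $C=\{y\in RB:f(u+sy,\omega)\le t\}$. On the event on the left of (3.1) we obtain $\mu\{y:f(u+sy,\omega)>t\}\ge\delta$. Now use Markov's inequality and Fubini's theorem. □

An upper bound on $K$ alone does not give equicontinuity. We need a larger small set which plays the role of a neighborhood.

**Lemma 3.3.** Let $K$ be $p$-small, $0<p\le1$. There is a closed, convex, symmetric, $p$-small set $L\supset K$ whose gauge $|\cdot|_L$ has the following property. The metric $d(x,x'):=|x-x'|_L$ induces the norm topology on $K$, and $(K,d)$ is totally bounded.

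*Proof.* Take $(x_j)$ from (2.1). Choose $\lambda_j\ge1$ with $\lambda_j\to\infty$ and $\sum_j\lambda_j^p\|x_j\|^p<\infty$. Define
$$Z:=\Big\{z\in E^*:\sum_j\lambda_j^p|z(x_j)|^p\le1\Big\},\qquad |x|_L:=\sup_{z\in Z}|z(x)|,\qquad L:=\{x:|x|_L\le1\}.$$
Then $K\subset L$. By homogeneity, $L$ satisfies (2.1) with the vectors $\lambda_jx_j$. In particular $L$ is bounded, so $|\cdot|_L$ dominates a positive multiple of the norm.

For $z,z'\in Z$ and $m\in\mathbb N$,
$$\|z-z'\|_K^p\le\sum_{j\le m}|(z-z')(x_j)|^p+2\sup_{j>m}\lambda_j^{-p}.$$
The vectors $(z(x_j))_{j\le m}$, $z\in Z$, form a bounded subset of $\mathbb R^m$. Hence, for each $\varepsilon>0$, the set $Z$ has a finite $\varepsilon$-net $z_1,\ldots,z_N$ for the seminorm $\|\cdot\|_K$. Consequently
$$d(x,x')\le\max_{i\le N}|z_i(x-x')|+2\varepsilon,\qquad x,x'\in K.$$
This shows that norm convergence in $K$ implies convergence in $d$. Since $z_1,\ldots,z_N$ are bounded on $K$, it also shows that $(K,d)$ is totally bounded. □

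**Lemma 3.4.** Let $K$, $L$ and $d$ be as in Lemma 3.3, and let $s>0$ satisfy $K+sL\subset D$. Choose $u_1,\ldots,u_N\in K$ such that the sets $u_i+\frac s2L$ cover $K$. For a real-valued convex function $g$ on $D$ put
$$M(g):=\max_{i\le N}\Big(\sup_{u_i+sL}g^++2|g(u_i)|\Big).\tag{3.2}$$
Then $\sup_K|g|\le M(g)$, and
$$|g(x)-g(x')|\le\frac4sM(g)\,d(x,x'),\qquad x,x'\in K.\tag{3.3}$$

*Proof.* We may assume $M(g)<\infty$. For $v\in sL$ we have $g(u_i+v)\ge2g(u_i)-g(u_i-v)$. Thus $|g|\le M(g)$ on each set $u_i+sL$, and hence on $K+\frac s2L$.

For distinct $x,x'\in K$, the point $w=x'+\frac s2(x'-x)/d(x,x')$ belongs to $K+\frac s2L$. Convexity on the line through $x,x',w$ gives
$$\frac{g(x')-g(x)}{d(x,x')}\le\frac{g(w)-g(x')}{s/2}\le\frac4sM(g).$$
Interchanging $x$ and $x'$ completes the proof. □

## 4. CONVERGENCE OF RANDOM CONVEX FUNCTIONS ON SMALL SETS

In this section $K\subset D$ is compact and small. We fix $L$ and $d$ from Lemma 3.3, applied with some $p<1$. By Proposition 3.1, $L$ has depth at least some $\delta>0$ with respect to a measure $\mu$ concentrated on a ball $RB$.

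**Theorem 4.1.** Let $f_n$, $n\ge0$, be finite random convex functions on $D$.

i) If $f_n(x)\to f_0(x)$ in probability for each $x\in D$, then $\sup_K|f_n-f_0|\to0$ in probability.

ii) If $f_n(x)\to f_0(x)$ almost surely for each $x\in D$, with an exceptional set that may depend on $x$, then $\sup_K|f_n-f_0|\to0$ almost surely.

iii) If the finite-dimensional distributions of $f_n$ on $D$ converge weakly to those of $f_0$, then $f_n\to f_0$ in distribution in $C(K)$.

*Proof.* By compactness there is $s>0$ with $K+sRB\subset D$. Define $M$ by (3.2).

In all three cases, $\sup_{n\ge0}P\{|f_n(x)|>t\}\to0$ as $t\to\infty$, for every $x\in D$. By (3.1) and dominated convergence,
$$\sup_nP\Big\{\sup_{u_i+sL}f_n>t\Big\}\le\frac1\delta\int\sup_nP\{f_n(u_i+sy)>t\}\,\mu(dy)\longrightarrow0\quad(t\to\infty).$$
So the sequence $(M(f_n))_{n\ge 0}$ is bounded in probability. If $N_\varepsilon$ is a finite $\varepsilon$-net of $(K,d)$, then (3.3) gives
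$$\sup_K|f_n-f_0|\le\max_{N_\varepsilon}|f_n-f_0|+\frac{4\varepsilon}s\big(M(f_n)+M(f_0)\big).\tag{4.1}$$
This proves i).

By Lemma 3.4 and the Arzelà–Ascoli theorem, the laws of the $f_n$ are tight in $C(K)$. The finite-dimensional distributions identify the limit, which proves iii).

Under the assumption of ii), $g:=\sup_{n\ge0}f_n$ is a random convex function, and $g(x)<\infty$ almost surely for each $x\in D$. Applying (3.1) to $g$ and letting $t\to\infty$, we find that $g$ is almost surely bounded above on every $u_i+sL$. Hence $\sup_nM(f_n)<\infty$ almost surely, and ii) follows from (4.1). □

We turn to one-sided approximations. The value $+\infty$ is now allowed, so random convex constraints can be included in the objective. The assumption on the set $U$ below is then a Slater-type condition.

**Theorem 4.2.** Let $f_n$, $n\ge1$, be random convex functions on $D$. Let $f_0:D\to(-\infty,+\infty]$ be deterministic and l.s.c., and let $U\subset D$ be nonempty and open.

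i) Suppose that
$$\lim_{t\to\infty}\limsup_nP\{f_n(x)>t\}=0\quad\text{for each }x\in U,$$
and that $P\{f_n(x)\le c\}\to0$ whenever $x\in D$ and $c<f_0(x)$. Then $(f_n)$ is a lower semicontinuous approximation in probability to $f_0$ on $K$.

ii) Suppose that $\limsup_nf_n(x)<\infty$ almost surely for each $x\in U$, and that $\liminf_nf_n(x)\ge f_0(x)$ almost surely for each $x\in D$. Then $(f_n)$ is a lower semicontinuous approximation almost surely to $f_0$ on $K$.

*Proof.* Fix $u\in U$ and $s>0$ with $u+sRB\subset U$. Let $F\subset K$ be closed, let $c<c'<\min_Ff_0$, and let $\eta>0$.

i) By (3.1), Fatou's lemma and dominated convergence, there is $m\in\mathbb N$ such that the events
$$A_n:=\Big\{\sup_{u+sL}f_n\le m\Big\}$$
satisfy $\limsup_nP(A_n^c)\le\eta$.

For $x_0\in F$ choose $t\in(0,1)$ so small that $y:=(1-t)x_0+tu$ satisfies $f_0(y)>c'$, and that $(1-t)c+tm<c'$. If $x\in K$ and $d(x,x_0)<ts$, then
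$$y=(1-t)x+tw,\qquad\text{where }w:=u+\frac{1-t}t(x_0-x)\in u+sL.$$
On $A_n\cap\{f_n(y)>c'\}$, convexity therefore gives, for all these $x$,
$$f_n(x)\ge\frac{c'-tm}{1-t}>c.$$
Finitely many such neighborhoods cover $F$. Denoting the associated points $y$ by $y_1,\ldots,y_l$, we obtain
$$\{\inf_Ff_n\le c\}\subset A_n^c\cup\bigcup_{k\le l}\{f_n(y_k)\le c'\}.\tag{4.2}$$
Hence $\limsup_nP\{\inf_Ff_n\le c\}\le\eta$, and $\eta$ is arbitrary.

ii) Put $g_m:=\sup_{n\ge m}f_n$. For $x\in U$ we have $P\{g_m(x)>m\}\to0$ as $m\to\infty$. By (3.1) there is $m$ with $P\{\sup_{u+sL}g_m>m\}\le\eta$, that is, $P(\bigcup_{n\ge m}A_n^c)\le\eta$. Derive (4.2) with this $m$. Almost surely, each event $\{f_n(y_k)\le c'\}$ occurs only finitely often. So the left side of (4.2) occurs infinitely often with probability at most $\eta$. □

The assumption on $U$ cannot be omitted, even on the line. For $\omega$ uniform on $K=[0,1]$, the functions $f_n(x,\omega)=2^n|x-\omega|-1$ satisfy the other assumptions with $f_0=0$, but $\min_Kf_n=-1$. This is a convex variant of [20, Example 5.1].

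**Corollary 4.1.** In the situation of Theorem 4.2 i), let $\varphi_0:=\min_Kf_0$ be finite, and let $\Psi_0$ be the solution set of $(\mathbb P_0)$. Suppose that for one $x^*\in\Psi_0$ we have $P\{f_n(x^*)>\varphi_0+\varepsilon\}\to0$ for all $\varepsilon>0$. Then $\varphi_n:=\inf_Kf_n\to\varphi_0$ in probability. Moreover, for nonnegative $\varepsilon_n\to0$,
$$\sup\{\operatorname{dist}(x,\Psi_0):x\in K,\ f_n(x)\le\varphi_n+\varepsilon_n\}\to0\quad\text{in probability}.$$

*Proof.* The lower bound for $\varphi_n$ is Theorem 4.2 with $F=K$. The upper bound follows from $\varphi_n\le f_n(x^*)$.

Next, let $F=\{x\in K:\operatorname{dist}(x,\Psi_0)\ge\varepsilon\}$. If $F$ is nonempty, choose $c$ with $\varphi_0<c<\min_Ff_0$. With probability tending to one, $\varphi_n+\varepsilon_n<c<\inf_Ff_n$. □

## 5. NECESSITY OF THE CONDITION

We consider two classes of separable Banach spaces.

- *Dual spaces*, $E=G^*$. These include all separable reflexive spaces and $\ell^1$.
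- Spaces with the *bounded approximation property*, meaning that there are bounded operators $T_k$ of finite rank with $T_kx\to x$ for every $x$. These include all spaces with a Schauder basis, such as $L^1[0,1]$ and $C[0,1]$.

For a bounded set $K$ and $0<p\le1$ put
$$\pi_p(K):=\sup\Big\{\sum_{i=1}^m\|z_i\|_K^p:\ m\in\mathbb N,\ z_i\in E^*,\ \sup_{x\in B}\sum_{i=1}^m|z_i(x)|^p\le1\Big\}.$$

**Lemma 5.1.** Let $K$ be bounded and $0<p\le1$. Then $K$ is $p$-small in each of the following cases:

i) $E$ is a dual space and $\pi_p(K)<\infty$;

ii) $E$ has the bounded approximation property and $\liminf_k\pi_p((I-T_k)K)=0$.

*Proof.* We use Pietsch's argument in the following form. Let $S$ be a compact metric space, and let continuous functions $h_z$ on $S$ and numbers $a_z$ be given. Suppose that $\sum_ia_{z_i}\le\max_S\sum_ih_{z_i}$ for all finite lists of indices, repetitions allowed. Then some probability measure $\nu$ on $S$ satisfies $a_z\le\int h_z\,d\nu$ for all $z$.

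Indeed, the hypothesis extends to convex combinations by rational approximation. The minimax theorem then gives such a measure for every finite set of indices, and weak compactness gives one for all indices.

i) Take $S=B$ with the weak* topology, which is compact and metrizable. We obtain
$$|z(x)|^p\le\pi_p(K)\int|z(y)|^p\,\nu(dy),\qquad x\in K,\ z\in G.\tag{5.1}$$
Since $E$ is separable and its closed balls are weak* compact, the weak* and norm Borel sets coincide. By Goldstine's theorem and the separability of $E$, every $z\in E^*$ is the pointwise limit of a bounded sequence in $G$. Dominated convergence extends (5.1) to $z\in E^*$, and Lemma 3.1 applies.

ii) Put $\lambda:=1+\sup_k\|T_k\|<\infty$. Passing to a subsequence, assume $\pi_p((I-T_k)K)\le2^{-k}$. The set $K_k:=(T_{k+1}-T_k)K$ spans a finite-dimensional space $E_k$, and $\pi_p(K_k)\le2^{1-k}$ by subadditivity.

Let $Q$ be a bounded projection onto $E_k$. For large $m$, the operator $J:=T_m+(I-T_m)Q$ has finite rank, has norm at most $\lambda$, and is the identity on $E_k$. Applying the definition of $\pi_p(K_k)$ to the functionals $z_i\circ J$ gives
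$$\sum_i\|z_i\|_{K_k}^p\le2^{1-k}\sup_{y\in JB}\sum_i|z_i(y)|^p .$$
The closure of $JB$ is compact. Hence there is a probability measure $\nu_k$ on $\lambda B$ with $\|z\|_{K_k}^p\le2^{1-k}\int|z|^pd\nu_k$ for all $z\in E^*$.

The bounded finite-dimensional set $T_1K$ lies in a parallelepiped. So $\|z\|_{T_1K}^p\le\int|z|^pd\nu_0$ for a finite measure $\nu_0$ with finite support. Since $x=T_1x+\sum_k(T_{k+1}-T_k)x$, Lemma 3.1 applies to $\nu_0+\sum_{k\ge1}2^{1-k}\nu_k$. □

**Lemma 5.2.** Let $K$ be bounded, $0<p<1$, and $\sum_{i=1}^m\|z_i\|_K^p\ge1$. There is a random linear functional $\zeta$ such that $\inf_K\zeta<-1$ for every $\omega$ and
$$P\{|\zeta(x)|>\varepsilon\}\le C\varepsilon^{-p}\sum_i|z_i(x)|^p,\qquad x\in E,\ \varepsilon>0,$$
where $C$ depends only on $p$.

*Proof.* Let $W=\sum_i\theta_iz_i$. By (2.2), $W$ satisfies the displayed bound with the constant $C_p$, and
$$P\{\max_i|\theta_i|\,\|z_i\|_K>1\}\ge1-\exp\Big(-c_p\sum_i\min(1,\|z_i\|_K^p)\Big)\ge1-e^{-c_p}.$$
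By (2.3) and symmetry, the event $\{\inf_KW<-1\}$ has probability at least $(1-e^{-c_p})/4$. Let $\zeta$ be $W$ conditioned on this event. □

**Proposition 5.1.** Let $K$ be bounded and not small. In each of the following cases there are random linear functionals $\zeta_n$ with $\inf_K\zeta_n<-1$ for all $n$ and $\omega$, and with the stated convergence.

i) If $E$ is a dual space, $\zeta_n(x_n)\to0$ almost surely for every bounded deterministic sequence $(x_n)$.

ii) If $E$ has the bounded approximation property, $\zeta_n(x_n)\to0$ in probability for every convergent deterministic sequence $(x_n)$.

*Proof.* Take $p=1/2$.

i) Lemma 5.1 gives $\pi_p(K)=\infty$. So for every $n$ there is a finite family with $\sum_i\|z_i\|_K^p\ge1$ and $\sum_i|z_i(x)|^p\le2^{-n}\|x\|^p$ for all $x$. Take the corresponding functionals $\zeta_n$ from Lemma 5.2, independently of each other, and apply the Borel–Cantelli lemma.

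ii) By Lemma 5.1 we may assume that $\pi_p((I-T_n)K)>\gamma>0$ for all $n$. Choose a finite family $(w_i)$ with
$$\sum_i\|w_i\|_{(I-T_n)K}^p\ge1,\qquad\sum_i|w_i(x)|^p\le\gamma^{-1}\|x\|^p\quad\text{for all }x.$$
Apply Lemma 5.2 to $z_i=w_i\circ(I-T_n)$. Then
$$P\{|\zeta_n(x_n)|>\varepsilon\}\le C\gamma^{-1}\varepsilon^{-p}\|(I-T_n)x_n\|^p,$$
which tends to zero if $(x_n)$ converges. □

We can now state the characterization. In its statements the probability space is arbitrary.

**Theorem 5.1.** Let the separable Banach space $E$ be a dual space or have the bounded approximation property. For a nonempty compact set $K\subset E$ the following statements are equivalent:

a) $K$ is small;

b) $K$ has positive depth;

c) for every open convex $D\supset K$ and all finite random convex functions on $D$, convergence in probability at each point of $D$ implies uniform convergence in probability on $K$;

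d) $\min_K\zeta_n\to0$ in probability whenever $\zeta_n$ are random linear functionals with $\zeta_n(x_n)\to0$ in probability along every convergent deterministic sequence.

If $E$ is a dual space, they are also equivalent to

e) statement c) with "almost surely" in place of "in probability".

*Proof.* The equivalence of a) and b) is Proposition 3.1. By Theorem 4.1, a) implies c) and e). Clearly c) implies d). If a) fails, Proposition 5.1 shows that d) fails, and that e) fails when $E$ is a dual space. □

We do not know whether c) implies a) in every separable Banach space, or whether e) implies a) outside dual spaces.

## 6. SAMPLE AVERAGES

Let $(\xi_i)$ be a stationary ergodic sequence in a measurable space $\Xi$. Let $h:D\times\Xi\to\mathbb R$ be jointly measurable, and continuous and convex in its first argument. The only integrability assumption is
$$\mathbb E|h(x,\xi_1)|<\infty\quad\text{for each }x\in D.\tag{6.1}$$
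Put
$$f_n(x):=\frac1n\sum_{i=1}^nh(x,\xi_i),\qquad f_0(x):=\mathbb E\,h(x,\xi_1).$$
For these approximations the critical exponent is $p=1$.

**Theorem 6.1.** Let $K\subset D$ be nonempty and compact.

i) If $K$ is 1-small, then $\sup_K|f_n-f_0|\to0$ almost surely for all $h$ and $(\xi_i)$ as above.

ii) If $E$ is a dual space and $K$ is not 1-small, there are an i.i.d. sequence $(\xi_i)$ and a linear integrand $h$ satisfying (6.1) on $E$ such that $f_0=0$ and
$$\limsup_nP\{\min_Kf_n<-1\}>1/7.$$

*Proof.* i) Apply Lemma 3.3 with $p=1$. Then $L\subset\{\sum_jt_jy_j:|t_j|\le1\}$ for nonzero vectors $y_j$ with $0<R:=\sum_j\|y_j\|<\infty$. Put $v_j:=Ry_j/\|y_j\|$.

The function $x\mapsto\mathbb E\,h^+(x,\xi_1)$ is finite and convex on $D$, and l.s.c. by Fatou's lemma. It is therefore continuous. Choose $s>0$ such that $K+sRB\subset D$ and this function is bounded on $K+sRB$.

We have $\sum_jt_jy_j=\sum_j(\|y_j\|/R)\,t_jv_j$. For $u\in K$, convexity and continuity thus give
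$$\sup_{u+sL}h^+(\cdot,\xi)\le\sum_j\frac{\|y_j\|}R\Big(h^+(u+sv_j,\xi)+h^+(u-sv_j,\xi)\Big).$$
The right side has finite expectation. Hence $M(h(\cdot,\xi_1))$, defined by (3.2), is integrable.

By (3.3) and Birkhoff's theorem, $f_0$ is Lipschitz on $(K,d)$, and almost surely the Lipschitz constants of the $f_n$ are bounded. Birkhoff's theorem on finite nets of $(K,d)$ finishes the proof.

ii) By Lemma 5.1, $\pi_1(K)=\infty$. For each $m\ge1$ choose a finite family $(z_{m,i})_i$ with $\|z_{m,i}\|_K>0$ and
$$\sum_i\|z_{m,i}\|_K=1,\qquad\sum_i|z_{m,i}(x)|\le2^{-m}\|x\|\quad\text{for all }x.$$
Let $\xi_1$ take each of the two values $\pm2^{m+1}z_{m,i}/\|z_{m,i}\|_K$ with probability $2^{-m-1}\|z_{m,i}\|_K$. These probabilities sum to one. Put $h(x,\xi):=\xi(x)$. Then $\mathbb E|\xi_1(x)|\le2\|x\|$, and $f_0=0$ by symmetry.

Among $n=2^m$ independent copies, at least one has $\|\xi_i\|_K=2n$ with probability at least $1-e^{-1}$. By (2.3) and symmetry,
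$$P\{\min_Kf_n<-1\}\ge(1-e^{-1})/4>1/7. \qquad\square$$

## 7. HILBERT SPACES AND EXAMPLES

Let $H$ be a separable Hilbert space, identified with its dual. A *Hilbert–Schmidt ellipsoid* is a set $Q^{1/2}B$, where $Q$ is a positive semidefinite operator of finite trace. Equivalently, the squares of its semi-axes are summable.

**Theorem 7.1.** For $K\subset H$ the following statements are equivalent:

i) $K$ is small;

ii) $K$ is 1-small;

iii) $K$ is contained in a Hilbert–Schmidt ellipsoid.

For compact $K$, condition iii) is therefore necessary and sufficient for each of the statements c), d), e) of Theorem 5.1, and for the conclusion of Theorem 6.1 i).

*Proof.* By Proposition 3.1, i) implies ii). If (2.1) holds with $p=1$ and nonzero $x_j$, the Cauchy–Schwarz inequality gives
$$\|z\|_K^2\le\Big(\sum_j\|x_j\|\Big)\sum_j\frac{\langle z,x_j\rangle^2}{\|x_j\|}=:\langle Qz,z\rangle,\qquad\operatorname{tr}Q=\Big(\sum_j\|x_j\|\Big)^2.$$
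The compact convex set $Q^{1/2}B$ has the support function $\langle Qz,z\rangle^{1/2}$, so it contains $K$. This is iii).

Under iii), let $Y$ be centered Gaussian with covariance $Q$. The standard deviation of $\langle z,Y\rangle$ is at least $\|z\|_K$. So $K$ has depth at least $P\{N(0,1)\ge1\}$ with respect to the law of $Y$, which gives i). □

In particular, every small set $K\subset H$ satisfies
$$\sum_j\|e_j\|_K^2<\infty\quad\text{for every orthonormal system }(e_j).\tag{7.1}$$

The result also decides which quadratic penalties make pointwise consistency sufficient.

**Corollary 7.1.** Let $V$ be a Hilbert space, continuously embedded in $H$. Consider finite random convex functions $f_n$ on $H$ which converge in probability at each point to a deterministic continuous convex function $f_0$. For $n\ge0$ let $\hat x_n$ minimize $F_n(x):=f_n(x)+\|x\|_V^2$ over $V$. Then $\|\hat x_n-\hat x_0\|_V\to0$ in probability for all such sequences if and only if the embedding $J:V\to H$ is a Hilbert–Schmidt operator.

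*Proof.* Let $B_V$ be the closed unit ball of $V$. If $J$ is Hilbert–Schmidt, then $K:=\hat x_0+B_V$ is compact in $H$. It is small by Theorem 7.1, since translations preserve positive depth. Strong convexity gives
$$F_0(x)\ge F_0(\hat x_0)+\|x-\hat x_0\|_V^2.$$
Let $0<\varepsilon\le1$. If $\sup_K|f_n-f_0|<\varepsilon^2/2$, then $F_n>F_n(\hat x_0)$ on the sphere $\|x-\hat x_0\|_V=\varepsilon$. By convexity, $\|\hat x_n-\hat x_0\|_V\le\varepsilon$. Now apply Theorem 4.1 i).

If $J$ is not Hilbert–Schmidt, then $B_V$ violates (7.1), because $\|z\|_{B_V}=\|J^*z\|_V$. Take $f_n=\zeta_n$ from Proposition 5.1 and $f_0=0$. Then $\hat x_0=0$, whereas $\hat x_n=-J^*\zeta_n/2$ has $V$-norm greater than $1/2$. □

**Example 7.1.** Let $s>0$. The unit ball of the Sobolev space $H^s$ on the $d$-dimensional torus is a compact ellipsoid in $L^2$, with semi-axes $(1+|k|^2)^{-s/2}$, $k\in\mathbb Z^d$. By Theorem 7.1 and (7.1), it is small exactly if $s>d/2$. Thus an $H^1$ bound on the decision makes pointwise consistency in $L^2$ sufficient for $d=1$, but not for $d\ge2$.

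**Example 7.2.** Let $K\subset L^2[0,1]$ be the compact set of nondecreasing functions with values in $[0,1]$. Let $e$ be one of the $2^j$ normalized Haar functions of level $j$. Testing $e$ against the unit step at the midpoint of its support gives $\|e\|_K\ge2^{-j/2-1}$. Every level therefore contributes at least $1/4$ to the series in (7.1), and $K$ is not small.

The metric entropy of $K$ is of order $\varepsilon^{-1}$. The small sets of Example 7.1 with $d=1$ and $1/2<s<1$ have the larger entropy $\varepsilon^{-1/s}$ (cf. [3]). So the admissible regions are not described by an upper bound on metric entropy.

The last example shows that general consistent estimates can require strictly more of the region than sample averages do. The logarithmic condition is known from Schwartz's work on diagonal radonifying maps (cf. [16]).

**Example 7.3.** Let $E=\ell^1$, let $0<a_j<1/2$ with $\sum_ja_j<\infty$, and let
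$$K:=\{x:|x_j|\le a_j\text{ for all }j\}.$$
This compact set is 1-small, so Theorem 6.1 i) applies. We claim that it is small if and only if
$$\sum_ja_j\log(1/a_j)<\infty.\tag{7.2}$$

Let $\gamma_j$ be independent standard Cauchy variables. For $0<a<1/2$, the expectation $\mathbb E\min(1,a|\gamma_1|)$ is of order $a\log(1/a)$. Hence $\sum_ja_j|\gamma_j|$ is almost surely finite under (7.2), and almost surely infinite otherwise.

Under (7.2), the vector $Y=(a_j\gamma_j)$ lies in $\ell^1$, and $z(Y)$ is Cauchy with scale $\sum_ja_j|z_j|=\|z\|_K$. So $K$ has depth at least $1/4$.

If (7.2) fails, choose $m_n$ with $P\{\sum_{j\le m_n}a_j|\gamma_j|>n\}\ge1/2$, and put
$$\zeta_n(x):=\frac1n\sum_{j\le m_n}\gamma_jx_j.$$
This variable is Cauchy with scale at most $\|x\|/n$, so it tends to zero in probability. But $P\{\min_K\zeta_n<-1\}\ge1/2$. By Theorem 4.1, $K$ is not small.

For $a_j=1/(j\log^2j)$, $j\ge3$, all sample averages of Section 6 thus converge uniformly on $K$, although the convexity lemma fails there.

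## REFERENCES

[1] P. K. Andersen and R. D. Gill: Cox's regression model for counting processes: A large sample study. Ann. Statist. *10* (1982), 1100–1120.

[2] Z. Artstein and R. J.-B. Wets: Consistency of minimizers and the SLLN for stochastic programs. J. Convex Analysis *2* (1995), 1–17.

[3] M. Sh. Birman and M. Z. Solomjak: Piecewise-polynomial approximations of functions of the classes $W_p^\alpha$. Math. USSR-Sb. *2* (1967), 295–317.

[4] D. Ferger: On semi-continuity and continuity of the smallest and largest minimizing point of real convex functions with applications in probability and statistics. arXiv:2306.08358.

[5] N. L. Hjort and D. Pollard: Asymptotics for minimisers of convex processes. Preprint, 1993; arXiv:1107.3806.

[6] A. J. King and R. J.-B. Wets: Epi-consistency of convex stochastic programs. Stochastics and Stochastics Reports *34* (1991), 83–92.

[7] S. Kwapień: On a theorem of L. Schwartz and its applications to absolutely summing operators. Studia Math. *38* (1970), 193–201.

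[8] M. Ledoux and M. Talagrand: Probability in Banach Spaces. Springer–Verlag, Berlin 1991.

[9] B. Maurey: Théorèmes de factorisation pour les opérateurs linéaires à valeurs dans les espaces $L^p$. Astérisque *11* (1974).

[10] J. Milz and T. M. Surowiec: Asymptotic consistency for nonconvex risk-averse stochastic optimization with infinite dimensional decision spaces. arXiv:2207.14756.

[11] A. Persson and A. Pietsch: $p$-nukleare und $p$-integrale Abbildungen in Banachräumen. Studia Math. *33* (1969), 19–62.

[12] A. Pietsch: Absolut $p$-summierende Abbildungen in normierten Räumen. Studia Math. *28* (1967), 333–353.

[13] D. Pollard: Asymptotics for least absolute deviation regression estimators. Econometric Theory *7* (1991), 186–199.

[14] R. T. Rockafellar: Convex Analysis. Princeton University Press, Princeton 1970.

[15] V. V. Sazonov: A remark on characteristic functionals. Theory Probab. Appl. *3* (1958), 188–192.

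[16] L. Schwartz: Geometry and Probability in Banach Spaces. Lecture Notes in Mathematics 852, Springer–Verlag, Berlin 1981.

[17] D. P. Sinha and A. K. Karn: Compact operators whose adjoints factor through subspaces of $\ell_p$. Studia Math. *150* (2002), 17–33.

[18] J. W. Tukey: Mathematics and the picturing of data. In: Proc. International Congress of Mathematicians (Vancouver 1974), Vol. 2, 1975, pp. 523–531.

[19] S. Vogel: A stochastic approach to stability in stochastic programming. J. Comput. Appl. Math. *56* (1994), 65–96.

[20] S. Vogel and P. Lachout: On continuous convergence and epi-convergence of random functions. Part I: Theory and relations. Kybernetika *39* (2003), 75–98.
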